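# The Cost of a Regularized Forward Pass: Doubly Exponential Lower Bounds for Multistage Stochastic Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistage stochastic decomposition (MSD) adds a proximal term, with weight bounded away from zero, at every non-terminal stage of its forward pass. We show that this device alone can make the number of iterations doubly exponential in the horizon. Consider linear programs with stages $0,\dots,T$, bounded diameters and bounded Lipschitz constants, and let the proximal weight start at its lower limit, 1. With a single scenario, exact value functions and an arbitrary feasible start, the worst-case number of iterations needed for an $\varepsilon$-optimal trajectory is $\Theta(\varepsilon^{-(2^T+1)/3})$ for each fixed $T\ge2$. The lower bound extends, with any prescribed probability below one, to the first-stage decision of MSD with its own initialization and cuts. That example has three scenarios and four state variables, and at a fixed accuracy it requires $2^{2^T}$ iterations. The bounds are in terms of the regularity constants, not the input length.

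**Keywords:** multi-stage stochastic programming, stochastic decomposition, regularization, iteration complexity, lower bounds

## 1 Introduction

Quadratic regularization is a standard way to stabilize two-stage decomposition (Ruszczyński 1986, Higle and Sen 1994). With one regularized master problem, its worst-case cost is moderate. A proximal bundle method with a constant weight needs $O(\varepsilon^{-3})$ iterations (Kiwiel 2000, Díaz and Grimmer 2023), and Liu and Sen (2020) obtain rates for two-stage stochastic decomposition on quadratic programs.

Sen and Zhou (2014) carry the device to every non-terminal node of a scenario tree. Their MSD algorithm keeps the proximal weight at or above 1. Their argument for convergence of decisions moves down the tree: the root settles, hence the next state settles, hence the next decision settles, and so on. It gives no rate. We ask how much is lost at each step of this argument.

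Related methods do not answer the question. Asamov and Powell (2018) and Guigues et al. (2020) regularize the forward pass of stochastic dual dynamic programming (SDDP, Pereira and Pinto 1991), but prove convergence for weights that tend to zero. Gangammanavar and Sen (2021) keep a constant weight, use different proximal centers, and leave the rate open.

Much more is known without a proximal term. For stagewise independent problems with fixed state dimension and bounded Lipschitz constants and diameters, the iteration count is polynomial in $T$ and $1/\varepsilon$. This was shown by Lan (2022) and Zhang and Sun (2022) for deterministic selection of trial points, and by Leclère (2026) for random sampling. See also Barros et al. (2026) for dimension-free guarantees. If the exact value functions are supplied, one unregularized forward pass is optimal.

The regularized forward pass behaves very differently. Put

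$$\alpha_T=\frac{2^T+1}{3}.$$

For weight 1 and bounded regularity constants, we prove the following.

a) With one scenario, exact value functions and a worst-case feasible start, MSD needs $\Theta(\varepsilon^{-\alpha_T})$ iterations to reach an $\varepsilon$-optimal trajectory, for fixed $T\ge 2$. The lower bound uses a scalar state, and the upper bound holds in every dimension (Theorems 4.3 and 4.7).

b) With its own initialization, empirical probabilities and cuts, MSD can keep an $\varepsilon$-suboptimal *first-stage* decision for the same number of iterations, with probability at least $1-\eta$. Here the regularity constants depend only on $\eta$. Using full nested Benders cuts does not help (Theorem 4.4).

c) For $T\ge3$, the sampling of one path per iteration can cause a similar delay by itself. With exact value functions, two identical scenarios and nodal programs of constant size, the expected error of the forward pass can stay at or above $\varepsilon$ from iteration 3 to iteration $(8\varepsilon)^{-2^{T-3}}$. On trees of a fixed size, with exact value functions, the exponent for the average error is at most $2^{T-1}$ (Theorems 4.5 and 4.7).

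All the examples contain very small coefficients. In a) and b), the first-stage polytope also has a number of vertices that grows with the lower bound. Neither quantity enters the polynomial bounds quoted above. To our knowledge, no lower bound of this kind was known for a regularized forward pass.

Several ingredients have precedents. We build a convex problem around a prescribed trajectory, in the spirit of convex interpolation (Taylor et al. 2017). The lag of a rate-limited follower is a familiar effect in control. Our upper bound uses a discrete, forced analogue of the fractional time-regularity estimates for convex evolutions of Savaré (1996). Ariq and Wiest (2026) study transient amplification in cascaded gradient methods with contracting levels, whereas we assume no contraction.

Section 2 fixes the model and the algorithm, and Section 3 describes the main instances. The bounds are proved in Section 4, and Section 5 concludes.

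## 2 Multi-Stage Models and the MSD Iteration

We follow the February 2012 version of Sen and Zhou (2014). A finite scenario tree has root 0 and leaves at stage $T$. The stage of node $n$ is $t(n)$, and a child $n+$ has conditional probability $p_{n+}$. The initial state $x_0$ is given. With $U_n(x)=\{u: D_{t(n)}u\le b_n-C_nx\}$, define

$$f_n(u,x)=c_n^\top x+d_n^\top u+\sum_{n+}p_{n+}h_{n+}(a_{n+}+A_{n+}x+B_{n+}u),\qquad h_n(x)=\min_{u\in U_n(x)}f_n(u,x). \tag{1}$$

The sum is empty at a leaf, and we omit $x_0$ from $f_0$. Let $X_n$ be the convex set of states reachable at $n$. All norms are Euclidean. For $L\ge1$, an instance is *$L$-regular* if the following hold at every node.

R1) $U_n(x)\neq\emptyset$ for $x\in X_n$, and both $X_n$ and $\bigcup_{x\in X_n}U_n(x)$ have diameter at most $L$.

R2) $U_n$ is $L$-Lipschitz on $X_n$ in the Hausdorff distance.

R3) $f_n$ is $L$-Lipschitz on $\{(u,x):x\in X_n,\ u\in U_n(x)\}$, and $\|A_n\|,\|B_n\|\le L$.

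Our examples also have fixed recourse, positive probabilities and nonnegative costs after stage 0. Their constraint matrices have full row rank once slack columns are included.

MSD stores approximations $h_n^k$ and incumbents $\hat u_n^k$. The function $f_n^k$ is obtained from (1) by using $h^k_{n+}$ and the empirical frequencies $p_{n+}^k$, omitting unvisited children. Iteration $k$ has three steps.

1. *Forward pass.* Draw a path independently of the past. At each non-terminal node on it, compute the candidate
$$u_n^k=\operatorname{argmin}\Big\{f_n^{k-1}(u,x_n^k)+\frac{\sigma_k}{2}\|u-\hat u_n^{k-1}\|^2:\ u\in U_n(x_n^k)\Big\} \tag{2}$$
and the next state. From the first node never visited before, obtain candidates and incumbents instead by solving the scenario LP for the rest of the path.

2. *Backward pass.* Go back through the non-root nodes of the path. For each of the candidate and incumbent states, replace every child's approximation by an affine piece active at the successor state. Add a cut that supports the value function of the resulting nodal LP at the current state. At a non-terminal node on its $j$-th visit, multiply the older cuts by $(j-1)/j$.

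3. *Incumbent test.* For a fixed $q\in(0,1)$, check whether
$$f_0^k(u_0^k)-f_0^k(\hat u_0^{k-1})\le q\,[f_0^{k-1}(u_0^k)-f_0^{k-1}(\hat u_0^{k-1})]. \tag{3}$$
If so, the candidates on the path become incumbents and the weight is halved. Otherwise the weight is doubled. It is kept within $[\underline\sigma,\bar\sigma]$.

Throughout, the weight starts at $\underline\sigma=1$. Other values are discussed in Section 4.8.

*Cold-started MSD* is the algorithm above with no node visited initially. Its first iteration solves a whole scenario LP and skips the test. Its *nested Benders variant* keeps the children's entire approximations in step 2, with or without the scaling of old cuts.

*Exact MSD* is given $f_n^k=f_n$ for all $n$ and $k$, together with initial incumbents that form a feasible policy. It uses (2) at every non-terminal node of the path and needs no backward pass.

The bracket in (3) is never positive, so the test passes whenever $f_0^k=f_0^{k-1}$. In exact MSD, therefore, $\sigma_k=1$, and each proximal center is the candidate from the previous visit. We measure the error of a forward pass by

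$$\Gamma_k=\sum_{n}\big[f_n(u_n^k,x_n^k)-h_n(x_n^k)\big],$$

summed over the non-terminal nodes of the $k$-th path. With one scenario, this sum telescopes to the optimality gap of the $k$-th trajectory, completed by an optimal terminal decision.

When the nodal objective is $d^\top u$ plus a constant and $\sigma_k=1$, a feasible $u^k$ solves (2) with center $u^{k-1}$ if and only if

$$(d+u^k-u^{k-1})^\top(u-u^k)\ge0\quad\text{for all feasible }u. \tag{4}$$

## 3 The Hard Instances

Fix $T\ge2$ and $0<\varepsilon\le1/272$. Let $m$ be the largest multiple of 8 with $34m\varepsilon\le1$, so that $m\ge\max\{8,1/(68\varepsilon)\}$. Put

$$\nu_t=m^{-2^{T-t}},\qquad J=\lfloor(m\nu_1)^{-2/3}\rfloor,\qquad K=mJ.$$

Then $\nu_{t+1}=\sqrt{\nu_t}$, $\nu_{T-1}=m^{-2}$, $J\ge4$, and

$$K\ \ge\ \tfrac12m^{\alpha_T}\ \ge\ \max\Big\{2^{2^T},\ \tfrac12(68\varepsilon)^{-\alpha_T}\Big\}. \tag{5}$$

Let $W$ be the function of period 2 with $W(\theta)=|\theta|-\frac12$ on $[-1,1]$. It satisfies $W(\theta+1)=-W(\theta)$.

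The *basic instance* has one scenario, so we index its nodes by stage. It has three parts.

1. The root descends a zigzag path for $K$ iterations. This makes $x_1$ oscillate at speed $\nu_1$.
2. Each intermediate stage turns an oscillation of speed $\nu_t$ into one of speed $\sqrt{\nu_t}$.
3. Stage $T-1$ receives an oscillation that is too fast for its proximal steps, and pays for lagging behind it.

Stage $T$ has no cost, and its state and decision are fixed at zero.

### 3.1 The root

For $i=1,\dots,J$, let $\varphi_i=\nu_1(3J-i)/\sqrt J$, and let $\psi_i$ be the smaller root of

$$\psi=\nu_1^2+\varphi_i^2+\psi^2 .$$

Since $m\nu_1J^{3/2}\le1$, we have $\nu_1^2+\varphi_i^2\le10\nu_1^2J\le10/K^2<1/4$. Thus $\psi_i$ exists, decreases in $i$, and lies in $(0,20/K^2]$. Define

$$w_i=\big((-1)^{i-1}\nu_1,\ \varphi_i,\ -\psi_i\big),\qquad\text{so that }\|w_i\|^2=\psi_i.$$

Set $\bar u^0=(-m\nu_1/2,\,0,\,1)$ and $\bar u^k=\bar u^{k-1}+w_i$ for $(i-1)m<k\le im$.

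The root chooses $(y,s,z)$ in $P=\operatorname{conv}\{\bar u^0,\dots,\bar u^K\}$, pays $z$, and passes on $x_1=y$. On $P$ we have $|y|\le m\nu_1/2$, $0\le s\le3$ and $3/8\le z\le1$.

### 3.2 The intermediate stages

Let $r_t=\sqrt{\nu_t}$ and $R_t=m\nu_t\,t/(t+1)$. For $1\le t\le T-2$, stage $t$ chooses $(y,z)$ subject to

$$|x_t-r_ty|\le z\le1,\qquad |y|\le R_{t+1}. \tag{6}$$

It pays $z$ and passes on $x_{t+1}=y$.

### 3.3 The last regularized stage

Stage $T-1$ has a pair $(y_\rho,z_\rho)$ for each $\rho\in\{\frac12,\frac14\}$. With $r_\rho=\sqrt\rho/m$, the constraints are

$$|x_{T-1}-r_\rho y_\rho|\le z_\rho\le1,\qquad |y_\rho|\le4. \tag{7}$$

The cost is $Z=z_{1/2}+z_{1/4}$. We use two pairs so that their lags never vanish at the same time.

### 3.4 Additions for a cold start

The first scenario LP would solve the basic instance outright. The *extended instance* makes that LP select $\bar u^0$ instead. It also contains a cost that stays hidden while stage $T-1$ lags. Fix $\eta\in(0,1)$ and $M\ge4$, and make the following changes.

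a) The root also chooses $\kappa,\zeta\in[0,1]$. With $\ell=z+\kappa\in[3/8,2]$, its cost becomes $-\ell-\varepsilon\zeta$. The values $(\ell,\kappa,\zeta)$ are carried unchanged in the state up to stage $T-1$.

b) In (7), $x_{T-1}$ is replaced by $x_{T-1}+\gamma_\rho\kappa$, where $\gamma_\rho=(1-\rho^2)/(2m)$.

c) Stage $T-1$ also chooses $g=(g_0,g_{\rm I},g_{\rm II})\in[0,3]^3$ with $g_0+g_{\rm I}+g_{\rm II}\ge\ell$, at an additional cost $2g_0$.

d) There are three leaves I, II and III, each with state $(g_{\rm I},g_{\rm II},\zeta,Z)$. Leaf III has probability $\eta/8$, and the other two are equally likely. Each leaf chooses $u\in[0,1]$ with $u\ge2\varepsilon\zeta-Z$. Their costs are $2Mg_{\rm I}$, $2Mg_{\rm II}$ and $16u/\eta$, respectively.

## 4 Iteration Complexity

We first compute the value functions and the trajectory, which give the lower bounds. We then show that the square root lost at each stage is the worst that can happen.

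### 4.1 Lemma for Value Functions and Regularity.

a) *The basic instance is 12-regular. For $1\le t\le T-1$, $h_t$ vanishes on an open set containing $X_t$.*

b) *The extended instance is $L$-regular, with $L$ depending only on $\eta$ and $M$. Its first-stage objective is $f_0=\ell+\varepsilon\zeta$.*

**Proof.** Reachable states satisfy $|x_t|\le R_t$, and $R_{T-1}<1/m$. In either instance, the input to (7) therefore has absolute value less than $3/(2m)<4r_\rho$. So $z_\rho=0$ is feasible at all reachable and nearby states. The same is true of $z=0$ in (6), because $R_t<r_tR_{t+1}$. Backward induction gives the assertion about $h_t$ in a).

In the extended instance, $Z$ can take any value in $[0,2]$, and $Mp_{\rm I}=Mp_{\rm II}\ge1$. Hence

$$h_{T-1}=\min_{0\le Z\le2}\{Z+2(2\varepsilon\zeta-Z)_+\}+2\ell\min\{1,Mp_{\rm I},Mp_{\rm II}\}=2\varepsilon\zeta+2\ell .$$

The intermediate stages add nothing, so $f_0=\ell+\varepsilon\zeta$.

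For R2, the absolute values on the left of (6) and (7) are below 1 for all reachable states and all admissible $y$. When the state changes, keep each $y$ and raise the corresponding $z$ if necessary. The increase is at most the change in the input. Treat $g_0$ and the leaf decision in the same way. Conditions R1 and R3 follow from the stated bounds and costs. In the basic instance, every diameter is at most $\sqrt{130}<12$. ■

### 4.2 Lemma for the Oscillating Trajectory.

*Put $\delta_\rho=(1-\rho)/2$ and*

$$E_\rho(\theta)=W(\theta)-\rho W(\theta-\delta_\rho),\qquad e_\rho^k=\frac{E_\rho(k/m)}{m(1+r_\rho^2)},\qquad x_t^k=m\nu_tW(k/m).$$

*For $0\le k\le K$, let the $k$-th trajectory of the basic instance consist of*

- *$\bar u^k$ at the root;*
- *$(x_t^k/r_t,\,0)$ at stages $1\le t\le T-2$;*
- *$y_\rho^k=(x_{T-1}^k-e_\rho^k)/r_\rho$ and $z_\rho^k=|e_\rho^k|$ at stage $T-1$.*

*These trajectories are feasible, and each has $Z>2\varepsilon$. For $1\le k\le K$, an iteration of exact MSD maps trajectory $k-1$ to trajectory $k$.*

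**Proof.** By Lemma 4.1, the nodal objectives are the stage costs, so it suffices to check feasibility and (4). Write $\Delta$ for the change from $k-1$ to $k$.

*The root.* Here $d=(0,0,1)$. Suppose step $k$ is $w_i$. Since $d^\top w_j=-\|w_j\|^2$,

$$(d+w_i)^\top w_j=(w_i-w_j)^\top w_j .$$

For $j>i$, this is at least

$$-2\nu_1^2+(\varphi_i-\varphi_j)\varphi_j+(\psi_i-\psi_j)\psi_j\ \ge\ -2\nu_1^2+\frac{\nu_1}{\sqrt J}\cdot2\nu_1\sqrt J=0 .$$

For $j=i$ it is zero. For $j<i$ it is nonpositive, because $\|w_i\|\le\|w_j\|$.

If $l>k$, then $\bar u^l-\bar u^k$ is a sum of vectors $w_j$ with $j\ge i$. If $l<k$, it is minus a sum of vectors $w_j$ with $j\le i$. Thus (4) holds at every $\bar u^l$, and hence on $P$. The first coordinate of $\bar u^k$ is $x_1^k$.

*Intermediate stages.* We have $y^k=x_t^k/r_t=x_{t+1}^k$, which satisfies $|y^k|\le R_{t+1}$. Since $|\Delta x_t|\le r_t^2$, we have $|\Delta y|\le r_t$. Every feasible $(y,z)$ has $z\ge r_t|y-y^k|$. Hence $\Delta y\,(y-y^k)+z\ge0$, which is (4).

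*Stage $T-1$.* Drop the index $\rho$ and write $x=x_{T-1}$. We have $E(\theta+1)=-E(\theta)$, and direct substitution gives

$$E(\theta)=\begin{cases}(1+\rho)(\theta-\delta),&0\le\theta\le\delta,\\ (1-\rho)(\theta-\delta),&\delta\le\theta\le1.\end{cases} \tag{8}$$

In particular $|E|\le\frac12$, so $|y^k|\le2$ and $z^k\le1$.

Since $m\delta$ is an integer, $W(\cdot-\delta)$ has a constant slope $\varsigma\in\{-1,1\}$ on $[(k-1)/m,k/m]$. By (8), $\varsigma E\ge0$ on this interval. Therefore

$$z^{k-1}=\varsigma e^{k-1},\qquad z^k=\varsigma e^k,\qquad (1+r^2)\Delta e=\Delta x-\varsigma r^2. \tag{9}$$

Together with $r\Delta y=\Delta x-\Delta e$, this gives $\Delta y=\varsigma r(1+\Delta z)$. For a feasible pair $(y,z)$, the left side of (4) is then

$$\Delta y\,(y-y^k)+(1+\Delta z)(z-z^k)=(1+\Delta z)\,[z-\varsigma(x^k-ry)]\ \ge0 .$$

Finally, (8) shows that on $[0,1]$

$$|E_{1/2}(\theta)|+|E_{1/4}(\theta)|\ge\tfrac12\big(|\theta-\tfrac14|+|\theta-\tfrac38|\big)\ge\tfrac1{16}.$$

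The left side has period 1, and $r_\rho^2\le1/128$. Hence $Z>1/(17m)\ge2\varepsilon$. ■

### 4.3 Theorem for Slow Convergence with Exact Value Functions.

*Let $T\ge2$ and $0<\varepsilon\le1/272$. There is a 12-regular instance with one scenario, a scalar state and at most four decision variables per stage, together with a feasible start, on which exact MSD has optimality gap greater than $2\varepsilon$ for all*

$$0\le k\le\max\Big\{2^{2^T},\ \tfrac12(68\varepsilon)^{-\alpha_T}\Big\}.$$

**Proof.** Start the basic instance from trajectory 0. By Lemma 4.1, the gap of any trajectory is at least its value of $Z$. Apply Lemma 4.2 and (5). ■

### 4.4 Theorem for First-Stage Decisions from a Cold Start.

*For each $\eta\in(0,1)$ there is $L_\eta$ such that the following holds for all $T\ge2$ and $0<\varepsilon\le1/272$. There is an $L_\eta$-regular instance with three scenarios, four state variables and at most seven decision variables per stage on which, with probability at least $1-\eta$, cold-started MSD satisfies*

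$$f_0(\hat u_0^k)-\min f_0\ge\varepsilon\qquad\text{for all }1\le k\le\max\Big\{2^{2^T},\ \tfrac12(68\varepsilon)^{-\alpha_T}\Big\}.$$

*The same bound holds for the candidates of these iterations and for all their convex combinations. It holds for every $q$, for every choice among optimal primal and dual LP solutions, and for the nested Benders variant.*

**Proof.** Use the extended instance. Let $k_0\ge2$ be the first iteration by which both I and II have been drawn. Consider the event that

- III is not drawn in iterations $1,\dots,k_0+1$; and
- $\min\{p_{\rm I}^k,p_{\rm II}^k\}\ge1/M$ for all $k\ge k_0$.

A fair coin needs three tosses on average to show both faces. The first condition thus fails with probability at most $4\cdot\eta/8$. By the strong law of large numbers, $\inf_{k\ge k_0}\min\{p_{\rm I}^k,p_{\rm II}^k\}$ is almost surely positive, and its distribution depends only on $\eta$. So we can choose $M=M(\eta)\ge4$ such that the second condition fails with probability at most $\eta/2$. From now on, assume both conditions. Then

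$$\mu_k:=2\min\{1,Mp_{\rm I}^k,Mp_{\rm II}^k\}$$

equals 0 for $k<k_0$ and 2 for $k\ge k_0$.

*The approximations.* Suppose that, through iteration $k$, leaf III has been visited only at states with $Z>2\varepsilon$. Its value function vanishes near such states, so all its cuts are zero. Cuts at I and II equal the linear value functions of those leaves.

The nodal LP at stage $T-1$ then has objective

$$Z+2g_0+2Mp_{\rm I}^kg_{\rm I}+2Mp_{\rm II}^kg_{\rm II}.$$

As in Lemma 4.1, its value is $\mu_k\ell$ near every reachable state. The only supporting cut is therefore $\mu_k\ell$. By induction on $k$, the older cuts, scaled or not, have the form $\lambda\ell$ with $0\le\lambda\le\mu_k$. They are dominated where $\ell>0$. The same reasoning applies in turn at stages $T-2,\dots,1$, for either kind of backward pass. Consequently

$$f_0^k=(\mu_k-1)\ell-\varepsilon\zeta. \tag{10}$$

In the next forward pass, each pair $(y,z)$ after the root has just its stage cost as objective. The variables $g$ separate from these pairs in (2), so we need not track them.

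*Iterations $1,\dots,k_0$.* The first scenario is I or II. In its LP, the constraint on $g$ can be met at no cost. Every optimal solution therefore has root decision $(\bar u^0,\kappa,\zeta)$ with $\kappa=\zeta=1$, and has $z=0$ in every later pair. This determines every $y$.

Since $\mu_{k-1}=0$ for $2\le k\le k_0$, these decisions minimize their nodal objectives and do not move. Test (3) reads $0\le0$ and passes.

*Iteration $k_0+1$.* By (10), the root objective is now $z+\kappa-\varepsilon\zeta$. Its proximal step gives $\bar u^1$, $\kappa=0$ and $\zeta=1$. The intermediate stages move as in Lemma 4.2.

At stage $T-1$, the previous residual in (7) is 0 rather than $e_\rho^0$, and the input changes by $\Delta x-\gamma_\rho$ rather than $\Delta x$. By (8), $\gamma_\rho=-(1+r_\rho^2)e_\rho^0$. So (9) remains true after these two substitutions, and the proof of Lemma 4.2 shows that the new pair is $(y_\rho^1,z_\rho^1)$. Leaf III is not drawn, the root approximation is unchanged, and the test passes.

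*Iterations $k_0+j$ for $2\le j\le K$.* By induction and Lemma 4.2, the incumbents and candidates are trajectories $j-1$ and $j$, with $\kappa=0$ and $\zeta=1$. Both have $Z>2\varepsilon$. Thus (10) persists whichever leaf is drawn, and the test passes.

We conclude that $\zeta=1$ throughout the first $K$ iterations. By Lemma 4.1 b), every first-stage decision with $\zeta=1$ has gap at least $\varepsilon$. Apply (5). ■

The polytope $P$ serves only as a source of oscillation. The next result replaces it by the irregular times at which sampling visits a node.

### 4.5 Theorem for Oscillation Caused by Sampling.

*Let $T\ge3$ and $0<\varepsilon\le1/192$. There is a 12-regular instance with two identical scenarios, a scalar state, and at most two variables and five inequalities per node, on which exact MSD started from zero incumbents satisfies*

$$\mathbb E\,\Gamma_k\ge\varepsilon\qquad\text{for all }3\le k\le(8\varepsilon)^{-2^{T-3}}.$$

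**Proof.** In this proof, put $a=8\varepsilon\le1/24$, $\nu_t=a^{2^{T-1-t}}$ and $\nu=\nu_2$. The root chooses $u\in[0,1]$, pays $-\nu u$, and passes on $x_1=u$. It has two equally likely children, each heading a copy of the following chain.

- Stage 1 chooses $y\in[x_1-\nu,x_1]$, pays $2\nu(x_1-y)$, and passes on $x_2=x_1-y$.
- Stages $2,\dots,T-2$ are as in Section 3.2, with $r_t=\sqrt{\nu_t}$ and $R_t=2\nu_t\,t/(t+1)$.
- Stage $T-1$ pays $z$ subject to $|x_{T-1}-ay|\le z\le1$ and $|y|\le2$.
- Stage $T$ is trivial.

As in Lemma 4.1, the instance is 12-regular and all non-root value functions vanish on reachable states. The root iterates are $u^k=k\nu$ for $k\le1/\nu$.

Suppose a branch is visited $G$ iterations after its previous visit, counting the start as a visit at time 0. Stage 1 projects $y^{\rm old}+2\nu$ onto its feasible interval. Hence $x_2^{\rm new}$ is the projection of $x_2^{\rm old}+(G-2)\nu$ onto $[0,\nu]$. It equals 0 if $G=1$, and $\nu$ if $G\ge3$.

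At each intermediate stage in turn, $x_t\in[0,\nu_t]$, so $|\Delta x_t|\le r_t^2$. The argument of Lemma 4.2 gives $x_{t+1}=x_t/r_t$. Thus $x_{T-1}=0$ if $G=1$, and $x_{T-1}=a$ if $G\ge3$.

At stage $T-1$, the function $z+\frac12(z-\hat z)^2$ has slope between 0 and 2 on $[0,1]$. So $z=|x_{T-1}-ay|$ at the solution, and $y$ takes a proximal step for a convex $2a$-Lipschitz function. It therefore moves by at most $2a$ per visit.

Condition on the first $k-3$ draws, fix a branch, and let $y^\circ$ be its current value of $y$ at stage $T-1$.

- With probability $1/4$, the branch is drawn at $k-1$ and $k$. Then $\Gamma_k\ge|ay^\circ|-6a^2$.
- With probability $1/8$, it is drawn at $k$ but not at $k-2$ or $k-1$. Then $\Gamma_k\ge|a-ay^\circ|-6a^2$.

Since $\Gamma_k\ge0$, these two events contribute at least $(a-12a^2)/8\ge a/16$ to the conditional expectation. The events for the two branches are disjoint, so $\mathbb E\,\Gamma_k\ge a/8=\varepsilon$. ■

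We turn to upper bounds. The next lemma controls both the velocity of a decision and the variation of that velocity.

### 4.6 Lemma for Velocities.

*Run exact MSD on an $L$-regular instance. Fix a non-terminal node, drop its index, and number its visits $k=1,2,\dots$, with $k=0$ denoting the start. Put*

$$v^k=u^k-u^{k-1},\qquad \xi^k=x^k-x^{k-1},\qquad F^k=f(u^k,x^k),\qquad \Lambda=3L^2.$$

*There are vectors $\beta^k$ with $\|\beta^k\|\le\Lambda$ such that*

$$F^k-h(x^k)\le L\|v^k\|, \tag{11}$$

$$\|v^k\|^2\le F^{k-1}-F^k+\langle\beta^k,\xi^k\rangle . \tag{12}$$

*Moreover, with $\chi^k=\langle\beta^k,\xi^k\rangle-\frac12\|v^k\|^2$, every integer $m\ge1$ satisfies*

$$\frac12\sum_{j=1}^m\|v^{k+j}-v^k\|^2\le\Lambda\sum_{j=1}^m\|\xi^{k+j}-\xi^k\|+\sum_{j=1}^m(\chi^{k+j}-\chi^k). \tag{13}$$

**Proof.** Let $\phi(x)=\min\{f(u,x)+\langle v^k,u\rangle:u\in U(x)\}$. This function is convex on $X$. By R1–R3, it is Lipschitz with constant $L(1+L)+L^2\le\Lambda$. It has the convex $\Lambda$-Lipschitz extension $\inf_{x'\in X}\{\phi(x')+\Lambda\|x-x'\|\}$, and hence a subgradient $\beta^k$ at $x^k$ of norm at most $\Lambda$.

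The optimality condition for (2) says that $u^k$ attains $\phi(x^k)$. Therefore

$$f(u,x)\ge F^k+\langle\beta^k,x-x^k\rangle-\langle v^k,u-u^k\rangle\qquad(x\in X,\ u\in U(x)). \tag{14}$$

Taking $x=x^k$ and an optimal $u$ gives (11). Taking $(u^{k-1},x^{k-1})$ gives (12).

Now bound $F^{k+m}-F^k$ from below by (14), and from above by summing (12). This yields

$$\sum_{j=1}^m\langle v^{k+j}-v^k,v^{k+j}\rangle\le\sum_{j=1}^m\langle\beta^{k+j}-\beta^k,\xi^{k+j}\rangle .$$

The $j$-th term on the left equals $\frac12\|v^{k+j}-v^k\|^2+\frac12\|v^{k+j}\|^2-\frac12\|v^k\|^2$. The $j$-th term on the right equals $\langle\beta^{k+j},\xi^{k+j}\rangle-\langle\beta^k,\xi^k\rangle-\langle\beta^k,\xi^{k+j}-\xi^k\rangle$. Rearranging gives (13). ■

### 4.7 Theorem for Sharpness of the Exponent.

*Let $T\ge2$ and $N\ge1$ be integers, and run exact MSD on an $L$-regular instance of any dimension.*

a) *With one scenario,*
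$$\min_{k\le3N}\Gamma_k\le C^T N^{-1/\alpha_T},$$
*where $C$ depends only on $L$. Hence, for fixed $T$ and $L\ge12$, the worst-case number of iterations needed for an $\varepsilon$-optimal trajectory is $\Theta(\varepsilon^{-\alpha_T})$.*

b) *On any tree and for any sequence of paths,*
$$\frac1N\sum_{k=N+1}^{2N}\Gamma_k\le C'N^{-1/2^{T-1}},$$
*where $C'$ depends only on $L$, $T$ and the number of nodes.*

**Proof.** The root runs the proximal point method with unit steps. Its objective error after $N$ steps is at most the squared initial distance to a minimizer divided by $2N$ (Güler 1991). Since $\xi_0=0$, summing (12) gives

$$\sum_{k>N}\|v_0^k\|^2\le\frac{L^2}{2N}. \tag{15}$$

Also, by R1 and R3, the values $F^k$ at any node vary by at most $2L^2$.

a) In this part, $C$ denotes constants depending only on $L$. Put $m=\lfloor N^{1/\alpha_T}\rfloor$, and let $\nu_t=m^{-2^{T-t}}$ for $0\le t\le T$. The weights

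$$\lambda_k=(N-|k-2N|)_+/N^2$$

sum to one, vanish outside $N<k<3N$, and satisfy $|\lambda_{k-j}-\lambda_k|\le j/N^2$. For a sequence $v$, define the seminorm

$$S(v)=\sum_k\lambda_k\,\frac1m\sum_{j=1}^m\|v^{k+j}-v^k\| .$$

Multiply (13) by $2\lambda_k/m$ and sum over $k$. Use Jensen's inequality on the left. On the right, use $\sum_k\lambda_k(\chi^{k+j}-\chi^k)=\sum_k(\lambda_{k-j}-\lambda_k)\chi^k$ and $m\le N$. At stage $t$ this gives

$$S(v_t)^2\le2\Lambda S(\xi_t)+Q_t,\qquad Q_t:=\frac{2m}{N^2}\sum_{N<k\le4N}|\chi_t^k| . \tag{16}$$

We claim that $Q_t\le C\nu_t$ for $0\le t\le T-1$. Recall that $N\ge m^{\alpha_T}$.

- For $t=0$, (15) gives $Q_0\le Cm/N^3\le Cm^{1-3\alpha_T}=C\nu_0$.
- For $t=1$, (15) and the Cauchy–Schwarz inequality give $\sum_{N<k\le4N}\|\xi_1^k\|\le C$. Then (12) gives $\sum_{N<k\le4N}\|v_1^k\|^2\le C$. So $Q_1\le Cm/N^2\le C\nu_1$, because $2\alpha_T-1\ge2^{T-1}$.
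- For $t\ge2$, we must have $T\ge3$, and then $\alpha_T-1\ge2^{T-2}$. Since $|\chi_t^k|\le C$, we get $Q_t\le Cm/N\le C\nu_2\le C\nu_t$.

We have $S(\xi_0)=0$, and the linear dynamics give $S(\xi_{t+1})\le L\,[S(\xi_t)+S(v_t)]$. Since $\nu_t\le\sqrt{\nu_t}=\nu_{t+1}$, induction with (16) yields

$$S(\xi_t)+S(v_t)\le C^{t+1}\nu_{t+1}\le C^{t+1}/m\qquad(0\le t\le T-1).$$

The identity

$$v_t^k=\frac1m\sum_{j=1}^m(v_t^k-v_t^{k+j})+\frac{u_t^{k+m}-u_t^k}{m}$$

shows that $\sum_k\lambda_k\|v_t^k\|\le S(v_t)+L/m$. Summing (11) over the stages gives $\sum_k\lambda_k\Gamma_k\le C^T/m$. Since $m\ge\frac12N^{1/\alpha_T}$, the upper bound follows. Theorem 4.3 supplies the matching lower bound.

b) Let $V_n$ be the sum of $\|\xi_n\|+\|v_n\|$ over the visits to $n$ during iterations $N+1,\dots,2N$. By (15) and Cauchy–Schwarz, $V_0\le L$.

For a non-terminal child, the first state increment in this window has norm at most $L$. The later increments have total norm at most $LV_n$, by the dynamics and the triangle inequality. Summing (12) and using Cauchy–Schwarz gives

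$$V_{n+}\le C(1+V_n)+C\sqrt{N(1+V_n)} .$$

By induction, $V_n\le C^{t(n)+1}N^{1-2^{-t(n)}}$ after enlarging $C$. By (11), the sum of $\Gamma_k$ over the window is at most $L\sum_nV_n$, taken over the nodes with $t(n)\le T-1$. ■

### 4.8 Remarks on the bounds

Multiplying all costs and proximal weights by the same number leaves the iterates unchanged. With weight $\sigma\le1$ and $\varepsilon\le\sigma/272$, Theorems 4.3 and 4.4 therefore hold with the bound

$$\max\Big\{2^{2^T},\ \tfrac12\big(\sigma/(68\varepsilon)\big)^{\alpha_T}\Big\}$$

and the same regularity constants. On the other hand, with weight $\sigma$ the right side of (11) becomes $\sigma L\|v^k\|$, so exact MSD always has $\Gamma_k\le T\sigma L^2$. Thus one exact iteration suffices when $\sigma\le\varepsilon/(TL^2)$, while $2^{2^T}$ may be needed when $272\varepsilon\le\sigma\le1$.

Lemma 4.6 and Theorem 4.7 do not use polyhedrality. They hold for $L$-regular convex nodal programs with linear dynamics.

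The lower bounds depend on using the stored incumbent as the proximal center. They do not cover the state-dependent centers of Gangammanavar and Sen (2021). We neither use nor establish asymptotic convergence of cold-started MSD, and our upper bounds concern exact MSD only.

## 5 Conclusions

In a regularized forward pass, each stage can take the square root of the residual oscillation that it receives. With one scenario and exact value functions, this leads to the sharp accuracy exponent $(2^T+1)/3$. When the value functions are learned, the same lag can keep the algorithm away from the states that would correct its first-stage decision. Consequently, the asymptotic results for MSD cannot be strengthened to an iteration bound that depends only on accuracy, horizon, dimension, tree size and the regularity constants, and is less than doubly exponential in the horizon. Better cuts at the visited states do not remove the obstacle in these examples.

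For exact MSD on sampled trees of fixed size, the worst-case exponent for the average error lies between $(2^T+1)/3$ and $2^{T-1}$. Its exact value remains open.
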